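# Distributional Policy Effects with a Smooth Structural Function: The Threshold for Root-n Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the counterfactual distribution function in the nonseparable model $Y=m(X,\varepsilon)$ with $d$ exogenous covariates on a cube. Suppose that the density of $X$ is bounded away from zero, that the ratio of counterfactual to actual covariate densities and the density of $Y$ are bounded, and that the functions $m(\cdot,\varepsilon)$ lie in a Hölder ball of order $s$. The conditional distribution function and the covariate densities may all be discontinuous. If $s>\max(d-1,d/2)$, a reweighted empirical distribution function converges at rate $\sqrt n$ to the Gaussian process found by Rothe (2010), and a half-sample bootstrap is valid. The same estimator also works under Rothe's assumptions. If $s<\max(d-1,d/2)$, no estimator is uniformly $\sqrt n$-consistent, even at a single point. The boundary case is left open.

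**JEL Classification:** C14, C31

**Keywords:** *Counterfactual distribution, Nonseparable model, Balancing weights, Minimax lower bound*

## 1 Introduction

This paper asks how smooth individual responses must be for a counterfactual distribution to be estimable at the parametric rate when the covariate densities are not smooth. The outcome is generated by

$$Y=m(X,\varepsilon),\tag{1.1}$$

where $X$ contains $d$ exogenous covariates and $\varepsilon$ is unobserved heterogeneity of any dimension. A policy replaces $X$ by $X^*$. The target is the distribution function (CDF) $F_Y^*$ of $Y^*=m(X^*,\varepsilon)$.

Rothe (2010, Theorem 1) proves that a kernel estimator of $F_Y^*$ converges to a Gaussian process at rate $\sqrt n$. He requires more than $d$ derivatives in $x$ of both covariate densities and of the conditional CDF $F_{Y|X}$. The last requirement fails in simple models. If $Y=X_1+\varepsilon$ with uniform $\varepsilon$, then $F_{Y|X}$ has kinks. If $\varepsilon$ instead takes finitely many values, it has jumps.

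We obtain the same limit from a condition on $m$ itself. Let

$$s_d=\max(d-1,\;d/2).$$

Suppose that $X$ has a density bounded away from zero on a cube, and that the covariate density ratio and the density of $Y$ are bounded. Theorem 1 shows that Hölder smoothness of $m(\cdot,\varepsilon)$ of any order $s>s_d$ then suffices, provided the Hölder constant has finite moments of all orders. The estimator is a proper CDF, has no bandwidth, and does not use $s$. It has the same limit when $F_{Y|X}$ has more than $d/2$ derivatives, so the result covers Rothe's setting as well.

Theorem 2 shows that $s_d$ cannot be lowered: for $s<s_d$, the worst-case error of every estimator is polynomially larger than $n^{-1/2}$. The counterfactual *mean* of a bounded outcome needs only $s>d/2$. For $d\ge3$ and $d/2<s<d-1$, the mean is therefore $\sqrt n$-estimable while the distribution function is not.

Several lines of work are related. Chernozhukov, Fernández-Val and Melly (2013) treat models in which $F_{Y|X}$ can itself be estimated at rate $\sqrt n$. For a scalar mean, Liu, Mukherjee, Newey and Robins (2017) obtain efficient estimators when the Hölder exponents of the regression function and the inverse propensity score sum to more than $d/2$. This matches the lower bound of Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). Zhang, Liu and Zhang (2026) extend the approach to quantile treatment effects. These methods can exploit a smooth density ratio, which we do not. Their Hölder conditions need not hold in our model, where both functions may be discontinuous.

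The closest work is on minimax balancing weights (Kallus 2020; Hirshberg, Maleki and Zubizarreta 2019; Hirshberg and Wager 2021), from which we take the form of our criterion. Hirshberg and Wager prove consistency of the weights without smoothness of the density ratio. They also prove asymptotic linearity of an augmented estimator when the regression error lies in a given Donsker class. Our result for smooth $F_{Y|X}$ is essentially a process version of this known theory. To our knowledge, the structural condition and the matching lower bound at $d-1$ are new.

The number $d-1$ is familiar from the entropy of sets with smooth boundaries (Dudley 1974), but that theory gives neither of our results directly. The sets $\{x:m(x,e)\le y\}$ need not have smooth boundaries, because the gradient of $m$ may vanish. Moreover, $Y$ reveals the value of $m$ and not just membership in such a set, so large entropy does not by itself rule out fast estimation. Our upper bound adapts chaining with brackets (Ossiander 1987). Our lower bound combines plane-wave superposition (John 1955) with moment matching (Lepski, Nemirovski and Spokoiny 1999). Zeng, Balakrishnan, Han and Kennedy (2024) and Aronow and Lopatto (2026) also apply moment matching to unknown covariate distributions.

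Section 2 describes the model and the estimator. Section 3 states the results, Section 4 gives applications, and Section 5 concludes. The Appendix contains the proofs.

## 2 Framework and Estimation Approach

### 2.1 Model and Identification

The covariates $X$ and $X^*$ take values in a known rectangle, which we rescale to $J=[0,1]^d$. Their laws are $P$ and $P^*$. The term $\varepsilon$ takes values in an arbitrary measurable space, and $m$ is jointly measurable.

**Assumption 1.** *The term $\varepsilon$ is independent of $X$ and independent of $X^*$. The density ratio $w=dP^*/dP$ exists and is bounded by a constant $\bar w$.*

With $F_{Y|X}(y,x)=\Pr(m(x,\varepsilon)\le y)$, this gives $F_Y^*(y)=\mathbb E F_{Y|X}(y,X^*)$, as in Rothe (2010, Proposition 1). We consider both of his sampling schemes.

**Assumption 2.** *Under an independent implementation, the data are two independent i.i.d. samples $\{(Y_i,X_i)\}_{i\le n}$ and $\{X_i^*\}_{i\le n^*}$, with $n/n^*\to\lambda\in(0,\infty)$. Under a dependent implementation, they are $n$ i.i.d. triples $(Y_i,X_i,X_i^*)$, and $\lambda=1$.*

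### 2.2 Estimation

We estimate $F_Y$ by the empirical CDF $\hat F_Y$. To estimate $F_Y^*$, we reweight the sample so that it matches the $X_i^*$ on a fixed dictionary of functions. Consider first an independent implementation, and write $\mathbb P_n$ and $\mathbb P_n^*$ for averages over the two samples.

Let $\mathcal C_j$ be the partition of $J$ into dyadic cubes of side $2^{-j}$, and let $x_C$ be the lower corner of a cube $C$. Let $\mathcal P_j$ be the set of polynomials of degree less than $d$ with coefficients in $2^{-jd}\mathbb Z\cap[-1,1]$. For $j\ge1$, the dictionary $\mathcal D_j$ consists of the functions

$$\mathbb I_C(x)\,\big(2^j(x-x_C)\big)^\mu\qquad\text{and}\qquad \mathbb I_C(x)\big(\mathbb I\{p(x)\le0\}-\mathbb I\{p'(x)\le0\}\big),$$

where $C\in\mathcal C_j$, $\mu$ is a multi-index with $|\mu|<d$, and $p,p'\in\mathcal P_j$. These functions are bounded by one, and $|\mathcal D_j|\le e^{c_dj}$ for a constant $c_d$.

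For weights $W=(W_1,\dots,W_n)$, define

$$\nu_Wf=\frac1n\sum_{i=1}^nW_if(X_i)-\mathbb P_n^*f,\qquad I(W)=\max_{1\le j\le j_n}\max_{f\in\mathcal D_j}\frac{\sqrt n\,|\nu_Wf|}{j^3\,\hat\sigma(f)},$$

where $j_n=\lceil d^{-1}\log_2n\rceil$ and $\hat\sigma(f)^2=\mathbb P_nf^2+1/n$. The estimator is

$$\hat F_Y^*(y)=\frac1n\sum_{i=1}^n\hat W_i\,\mathbb I\{Y_i\le y\},\qquad \hat W=\operatorname*{argmin}_{W\ge0,\ \mathbb P_nW=1}\big\{\mathbb P_nW^2+I(W)^2\big\}.\tag{2.1}$$

The minimizer is unique by strict convexity, and it does not depend on $y$. It solves a convex quadratic program whose size is polynomial in $n$ for fixed $d$. The degree of this polynomial grows quickly with $d$, so we make no claim of practicality in high dimensions.

Under a dependent implementation, we split the indices into two halves. We compute (2.1) from the $(Y_i,X_i)$ of one half and the $X_i^*$ of the other, exchange the roles, and average the two results.

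## 3 Asymptotic Properties

### 3.1 Assumptions and Preliminaries

For $s>0$, let $\|g\|_s$ be the Hölder norm on $J$. It is the largest among the supremum norms of the derivatives of $g$ up to order $\lceil s\rceil-1$ and the Hölder seminorms, with exponent $s-\lceil s\rceil+1$, of the derivatives of that order.

**Assumption 3.** *At least one of the following holds.*

*(a) $\sup_y\|F_{Y|X}(y,\cdot)\|_\alpha<\infty$ for some $\alpha>d/2$.*

*(b) $m=T\circ m_0$ for a nondecreasing function $T$ and a measurable function $m_0$, where*

- *(i) $X$ has a density bounded away from zero on $J$;*
- *(ii) $m_0(X,\varepsilon)$ has a bounded density;*
- *(iii) for some $s>s_d$, the variable $L(\varepsilon)=1+\|m_0(\cdot,\varepsilon)-m_0(0,\varepsilon)\|_s$ has finite moments of all orders.*

Rothe's assumptions, with derivative bounds uniform in $y$, imply a bounded $w$ and case (a) with $\alpha>d$. Case (b) is our main interest. Its leading instance is $T(u)=u$, and other choices of $T$ give discrete or censored outcomes. Neither $T$ nor the applicable case has to be known.

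Two propositions describe the weights under an independent implementation.

**Proposition 1.** *Under Assumptions 1–2, $\;n^{-1}\sum_i(\hat W_i-w(X_i))^2+I(\hat W)^2=o_p(1)$.*

**Proposition 2.** *Under Assumptions 1–3, $\;\sup_y|\nu_{\hat W}F_{Y|X}(y,\cdot)|=o_p(n^{-1/2})$.*

To see where $d-1$ comes from, let $s\ge1$ and approximate the set $\{x:m_0(x,e)\le y\}$ by polynomial sublevel sets on cubes of side $h$. On average over $e$, the approximation can fail only on a region of probability about $h^s$. That region meets only about $h^{-(d-1)}$ of the $h^{-d}$ cubes. Its contribution to the imbalance is therefore about $(h^{s-(d-1)}/n)^{1/2}$, which is summable over dyadic scales when $s>d-1$.

### 3.2 Main Result

Write $\hat{\mathbf F}=(\hat F_Y^*,\hat F_Y)^T$, $\mathbf F=(F_Y^*,F_Y)^T$ and $y=(y_1,y_2)$.

**Theorem 1.** *Under Assumptions 1–3,*

$$\sqrt n(\hat{\mathbf F}-\mathbf F)\Rightarrow\mathbb F_o\quad\text{in }\ell^\infty(\mathbb R)^2.$$

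*Here $\mathbb F_o$ is a centered Gaussian process with covariance $\mathbb E\,\psi(y)\psi(y')^T$, where*

$$\psi_1(y_1)=\sqrt\lambda\big(F_{Y|X}(y_1,X^*)-F_Y^*(y_1)\big)+w(X)\big(\mathbb I\{Y\le y_1\}-F_{Y|X}(y_1,X)\big),$$

$$\psi_2(y_2)=\mathbb I\{Y\le y_2\}-F_Y(y_2).$$

*Under an independent implementation, $X^*$ is taken to be independent of $(Y,X)$ in these formulas.*

This is the limit process of Rothe's Theorem 1. The weaker assumptions leave the formula for the asymptotic covariance unchanged.

### 3.3 Sharpness of the Threshold

Fix an independent implementation. Let $\mathcal M_s$ be the set of models satisfying Assumption 1 in which

- $X$ and $X^*$ have densities with values in $[1/2,3/2]$ on $J$;
- $Y$ has a density bounded by one;
- $\|m(\cdot,e)\|_s\le\bar L$ for all $e$.

Here $\bar L$ is any sufficiently large constant, given $d$ and $s$. For $s>s_d$, these models satisfy Assumption 3(b). Put $\kappa=\min(s,1)$ and

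$$\rho(s)=\begin{cases}s/d,&s\le1,\\[2pt] \min\left\{\dfrac sd,\ \dfrac12-\dfrac{d-1-s}{2sd}\right\},&s>1.\end{cases}$$

**Theorem 2.** *(i) Uniformly over $\mathcal M_s$,*

$$\sup_y|\hat F_Y^*(y)-F_Y^*(y)|=\begin{cases}O_p(n^{-1/2}),&s>s_d,\\ O_p\big((\log n)^5\,n^{-s/(s+d-\kappa)}\big),&s\le s_d.\end{cases}$$

*(ii) If $s<s_d$, then $\rho(s)<1/2$, and for every $\delta>0$,*

$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{\mathcal M_s}\ \Pr\big(|\hat\theta-F_Y^*(0)|\ge n^{-\rho(s)-\delta}\big)\ge\frac12 .$$

*The infimum is over all estimators, including those that know $P^*$.*

*(iii) If $s>d/2$, then $\int y\,d\hat F_Y^*(y)-\mathbb EY^*=O_p(n^{-1/2})$ uniformly over $\mathcal M_s$.*

Parts (i) and (ii) identify $s_d$ as the threshold in every dimension. They also identify the minimax exponent $s/d$ when $s\le1$ and $s<s_d$. For $1<s<d-1$, the upper and lower exponents differ, although both are below $1/2$.

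The models used in (ii) have bounded *conditional* outcome densities, so the lower bound does not rest on degenerate heterogeneity. It does use the fact that the density of $X$ is unknown and need not be smooth.

### 3.4 Inference

Retain each observation independently with probability $1/2$, treating a triple as one observation under a dependent implementation. Let $\hat{\mathbf F}_b$ be the estimator recomputed from the retained data. This is the usual half-sample bootstrap, and it requires no estimate of $F_{Y|X}$.

**Theorem 3.** *Under Assumptions 1–3, $\sqrt n(\hat{\mathbf F}_b-\hat{\mathbf F})\Rightarrow\mathbb F_o$ conditionally on the data, in probability. Suppose further that $\Gamma$ is Hadamard differentiable at $\mathbf F$, tangentially to a subspace containing the paths of $\mathbb F_o$. Then $\sqrt n(\Gamma(\hat{\mathbf F})-\Gamma(\mathbf F))\Rightarrow\Gamma'_{\mathbf F}(\mathbb F_o)$, and $\sqrt n(\Gamma(\hat{\mathbf F}_b)-\Gamma(\hat{\mathbf F}))$ has the same limit conditionally on the data, in probability.*

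## 4 Applications

Suppose that Assumptions 1, 2 and 3(b)(i) and (iii) hold. Condition 3(b)(ii) is then easy to verify in two common settings.

The first is a covariate with a strictly positive effect. If $f_X$ is bounded and $m_0$ increases in $x_1$ with slope at least $c>0$, then $m_0(X,\varepsilon)$ has a bounded density for every distribution of $\varepsilon$. This covers finitely many types and random coefficients with singular distributions. It also covers the corresponding binary choice and censored models, through $T(u)=\mathbb I\{u\ge0\}$ and $T(u)=\max(u,0)$.

The second is an additive shock. If $m_0(x,\varepsilon)=g(x,\varepsilon_1)+\varepsilon_2$, it suffices that $\varepsilon_2$ is independent of $\varepsilon_1$ and has a bounded density. That density may be discontinuous, and $g$ may have arbitrary critical points.

In both settings, Theorem 3 applies to the policy effect $F_Y^*-F_Y$. It also applies to the quantile policy effect on a compact interval of levels in $(0,1)$, provided both CDFs have continuous positive densities near the corresponding quantiles (van der Vaart 2000, Lemma 21.4).

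## 5 Conclusions

Under the density bounds above, Gaussian inference on a counterfactual distribution needs no continuity of $F_{Y|X}$ or of the covariate densities. Structural smoothness above $\max(d-1,d/2)$ is enough, and this threshold cannot be lowered. Two questions remain open. At $s=s_d$ we obtain the parametric rate only up to logarithms, and for $1<s<d-1$ we do not determine the exact minimax exponent.

## A Proofs of Theorems and Propositions

The implementation is independent unless stated otherwise. We write $\sigma(f)^2=Pf^2+1/n$. Constants implied by $\lesssim$ do not depend on $n$, $j$, $y$ or the data. Each lemma is proved at the end of the subsection that first uses it.

### A.1 Proof of Proposition 1

Apply Lemma 1 to the functions $f^2$, and use $n^{-1/2}\le\hat\sigma(f)$. This gives $|\hat\sigma(f)^2-\sigma(f)^2|\le O_p(1)\,j\,\sigma(f)\hat\sigma(f)$ simultaneously for all $j$ and $f\in\mathcal D_j$. Applying the lemma also to $f$ under $P^*$, we obtain $1\le R_n=O_p(1)$ such that

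$$\frac{\hat\sigma(f)}{\sigma(f)}\le R_nj,\qquad\frac{\sigma(f)}{\hat\sigma(f)}\le R_nj,\qquad\sqrt n\,|(\mathbb P_n^*-P^*)f|\le R_nj\,\sigma(f).\tag{A.1}$$

*Step 1: comparison weights.* Fix $\ell\ge0$. For $X_i\in C\in\mathcal C_\ell$, set

$$W_i^\ell=w(X_i)(1+g_C),\qquad 1+g_C=\frac{\mathbb P_n^*(C)}{\mathbb P_n(w\mathbb I_C)},$$

with $g_C=0$ if $P^*(C)=0$. With probability tending to one, these weights are well defined, are feasible in (2.1), and balance every cube of $\mathcal C_\ell$ exactly. Also $g_C=o_p(1)$, so $\mathbb P_n(W^\ell)^2=Pw^2+o_p(1)$.

Let $f^\circ$ be $f$ minus its $P^*$-conditional mean given $\mathcal C_\ell$, with the mean set to zero on null cubes. Exact balance and $P(wf^\circ\mathbb I_C)=P^*(f^\circ\mathbb I_C)=0$ give

$$\nu_{W^\ell}f=(\mathbb P_n-P)(wf^\circ)-(\mathbb P_n^*-P^*)f^\circ+\sum_{C\in\mathcal C_\ell}g_C\,(\mathbb P_n-P)(wf^\circ\mathbb I_C).\tag{A.2}$$

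We have $|f^\circ|\le2$ and $P(wf^\circ)^2\le\bar wP^*(f^\circ)^2\le\bar w^2Pf^2$. By Lemma 1, simultaneously for all $j$ and $f\in\mathcal D_j$,

$$\sqrt n\,|\nu_{W^\ell}f|\le(R_n'+o_p(1))\,j\,\sigma(f),$$

where $R_n'=O_p(1)$ has a tail bound that does not depend on $\ell$. By (A.1), the levels $j>j_0$ contribute at most $(R_n'+o_p(1))R_n/j_0$ to the maximum defining $I(W^\ell)$.

Now take one of the finitely many $f$ at levels $j\le j_0$. If $Pf^2=0$, then $\nu_{W^\ell}f=0$ almost surely. Otherwise $\hat\sigma(f)$ has a positive limit. The last term in (A.2) is $o_p(n^{-1/2})$. The first two terms have mean zero and total variance at most $(\bar w+n/n^*)P^*(f^\circ)^2/n$. By martingale convergence, $P^*(f^\circ)^2\to0$ as $\ell\to\infty$.

Given $\delta>0$, we can thus choose first $j_0$ and then $\ell$ so that $\limsup_n\Pr(I(W^\ell)>\delta)\le\delta$. Optimality of $\hat W$ yields

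$$\mathbb P_n\hat W^2+I(\hat W)^2\le Pw^2+o_p(1).\tag{A.3}$$

For later use, take $\ell=j_0=0$. Since $\mathbb P_nw\to1$ uniformly by Chebyshev's inequality, the left side of (A.3) is $O_p(1)$ uniformly over all $(P,P^*)$ with $w\le\bar w$. The same is true of $R_n$.

*Step 2: convergence.* Let $\varphi$ be constant on the cubes of some fixed level. Since $I(\hat W)=O_p(1)$, we have $\nu_{\hat W}\varphi=o_p(1)$. Hence $\mathbb P_n(\hat W\varphi)\to P(w\varphi)$ in probability. Such functions are dense in $L_2(P)$ and $\mathbb P_n\hat W^2=O_p(1)$, so the Cauchy–Schwarz inequality gives $\mathbb P_n(\hat Ww)\to Pw^2$. Expanding the square and using (A.3),

$$\mathbb P_n(\hat W-w)^2+I(\hat W)^2\le Pw^2-2Pw^2+Pw^2+o_p(1)=o_p(1).\qquad\square$$

**Lemma 1.** *Let $b\ge1$. For each $j\ge1$ and $f\in\mathcal D_j$, let $g_{j,f}$ be a nonrandom function with $|g_{j,f}|\le b$ and $Pg_{j,f}^2\le bPf^2$. Then*

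$$\sup_{j,f}\frac{\sqrt n\,|(\mathbb P_n-P)g_{j,f}|}{j\,\sigma(f)}=O_p(1).$$

*If instead $P^*g_{j,f}^2\le bPf^2$, the same holds for $\mathbb P_n^*-P^*$. The tail bounds depend only on $b$, $d$ and $\sup_n n/n^*$.*

*Proof.* By Bernstein's inequality,

$$|(\mathbb P_n-P)g_{j,f}|\le(2bx\,Pf^2/n)^{1/2}+2bx/n$$

with probability at least $1-2e^{-x}$. For $x\ge1$, the right side is at most $4bx\,\sigma(f)/\sqrt n$. Take $x=(c_d+z)j$ with $z\ge1$. The exceptional probabilities sum to at most $2\sum_je^{-zj}\le4e^{-z}$. The second sample is treated in the same way. $\square$

### A.2 Proof of Proposition 2

Write $\nu=\nu_{\hat W}$ and $\delta_n=R_nI(\hat W)$, so that $\delta_n=o_p(1)$. By (A.1),

$$\sqrt n\,|\nu f|\le\delta_n\,j^4\sigma(f)\qquad\text{for }f\in\mathcal D_j,\ j\le j_n.\tag{A.4}$$

The signed measure $\nu$ has total mass zero and total variation at most 2. Lowering the exponents if necessary, we may assume $\alpha\le d$ and $s\le d$.

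*Case (a).* Let $\|g\|_\alpha\le1$. On each $C\in\mathcal C_j$, let $g_j$ be the Taylor polynomial of $g$ of degree $\lceil\alpha\rceil-1$ at $x_C$, and put $g_0=0$. Then $\|g-g_j\|_\infty\lesssim2^{-j\alpha}$. On each cube, $g_j-g_{j-1}$ is therefore a combination of the monomials in $\mathcal D_j$ with coefficients $O(2^{-j\alpha})$. For $j\le j_n$,

$$\sum_{C\in\mathcal C_j}\big(P(C)^{1/2}+n^{-1/2}\big)\lesssim2^{jd/2}.$$

Telescoping up to level $j_n$ and using (A.4) gives

$$\sqrt n\,|\nu g|\lesssim\delta_n\sum_{j\ge1}j^42^{-j(\alpha-d/2)}+n^{1/2-\alpha/d}.\tag{A.5}$$

The right side is $o_p(1)$ and does not depend on $g$.

*Case (b).* Fix $y$. Since $T$ is nondecreasing, there is $c\in[-\infty,\infty]$ such that $F_{Y|X}(y,\cdot)=\mathbb E_e\mathbb I_{S(e)}$, where $S(e)$ is either $\{m_0(\cdot,e)\le c\}$ or $\{m_0(\cdot,e)<c\}$. Here $\mathbb E_e$ integrates over the law of $\varepsilon$ with the data held fixed.

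If $m_0(\cdot,e)-c$ has no zero in $J$, then $S(e)$ is empty or equal to $J$, and $\nu\mathbb I_{S(e)}=0$. We omit such $e$ from the integrals below. For the remaining $e$, we have $\|m_0(\cdot,e)-c\|_s\le2L(e)$. Lemma 2 therefore applies to

$$g=\frac{c_1\,(m_0(\cdot,e)-c)}{2L(e)}.$$

We bound the averages of the quantities $\pi_j$ and $N_j$ defined in that lemma. For fixed $\eta\in(0,1)$ and all $u>0$, conditions (ii) and (iii) give

$$\Pr\big(|m_0(X,\varepsilon)-c|\le uL(\varepsilon)\big)\le\Pr\big(L(\varepsilon)>u^{-\eta}\big)+\Pr\big(|m_0(X,\varepsilon)-c|\le u^{1-\eta}\big)\lesssim u^{1-\eta}.$$

A cube of $\mathcal C_j$ that meets $V_j$ satisfies $|g|\lesssim2^{-j\kappa}$ throughout. By (i), it has $P$-measure at least a constant times $2^{-jd}$. Independence of $X$ and $\varepsilon$ now yields

$$\mathbb E_e\pi_j\lesssim2^{-j\beta_1},\qquad\mathbb E_eN_j\lesssim2^{j\beta_2},\qquad\text{where }\beta_1=(1-\eta)s,\quad\beta_2=d-(1-\eta)\kappa.$$

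Put $\vartheta=(\beta_1-\beta_2)/2$ and $k=\lfloor\log_2n/(\beta_1+\beta_2)\rfloor$. Since $\beta_1+\beta_2\ge d$, we have $k\le j_n$. The Cauchy–Schwarz inequality and the choice of $k$ give $\mathbb E_ea_j\lesssim2^{-j\vartheta}$ for $j\le k$. Also $\sqrt n\,\mathbb E_e\pi_k\lesssim2^{-k\vartheta}$. Integrating the bound of Lemma 2 over $e$, we get, for large $n$,

$$\sup_y\sqrt n\,|\nu F_{Y|X}(y,\cdot)|\lesssim\delta_n\sum_{j\le k}j^42^{-j\vartheta}+R_n\,k\,2^{-k\vartheta}.\tag{A.6}$$

The condition $s>s_d$ is equivalent to $s+\kappa>d$. Hence $\vartheta>0$ for small $\eta$, and the right side of (A.6) is $o_p(1)$. $\square$

When $L$ is bounded, the same argument proves (A.6) with $\eta=0$ for every $0<s\le d$, whatever the sign of $\vartheta$.

**Lemma 2.** *Let $0<s\le d$. There are positive constants $c_1,c_2,j_1$, depending only on $d$ and $s$, with the following property. Let $\|g\|_s\le c_1$, and let $S$ be $\{g\le0\}$ or $\{g<0\}$. Define*

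$$V_j=\{|g|\le c_22^{-js}\},\qquad\pi_j=P(V_j),\qquad N_j=\#\{C\in\mathcal C_j:C\cap V_j\ne\emptyset\},$$

*and $a_j=(N_j\pi_j)^{1/2}+N_j/\sqrt n$. Then, for $j_1\le k\le j_n$,*

$$\sqrt n\,|\nu\mathbb I_S|\le2\delta_n\sum_{j\le k}j^4a_j+2R_nk\,a_k+2\bar w\sqrt n\,\pi_k.$$

*Proof.* Choose $c_1\le1$ so that all Taylor polynomials of $g$ of degree $\lceil s\rceil-1$, at points of $J$, have coefficients bounded by $1/2$. For $C\in\mathcal C_j$, let $p_C$ be the Taylor polynomial at $x_C$ with its coefficients rounded toward zero to multiples of $2^{-jd}$. Then $p_C\in\mathcal P_j$. Because $s\le d$, there is $c_3\ge1$ such that $|g-p_C|<c_32^{-js}$ on $C$. Set $c_2=2^s(2c_3+1)$.

Let $S_0=\emptyset$ and $S_j=\bigcup_{C\in\mathcal C_j}\{x\in C:p_C(x)\le0\}$. If $x\in C$ lies in exactly one of $S$ and $S_j$, then $g(x)p_C(x)\le0$. Consequently

$$\max\big(|g(x)|,|p_C(x)|\big)<c_32^{-js}.\tag{A.7}$$

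The functions $\mathbb I_C(\mathbb I_{S_j}-\mathbb I_{S_{j-1}})$, $C\in\mathcal C_j$, belong to $\mathcal D_j$, since the sets $\mathcal P_j$ are nested and contain the constant 1. They vanish outside $V_j$: this follows from (A.7) for $j\ge2$, and $V_1=J$. At most $N_j$ of them are nonzero, and the values of $\sigma$ for these sum to at most $a_j$. By (A.4),

$$\sqrt n\,|\nu\mathbb I_{S_k}|\le\delta_n\sum_{j\le k}j^4a_j.$$

Let $u_k$ be $c_32^{-ks}$ rounded up to a multiple of $2^{-kd}$, and choose $j_1$ so that $u_k\le1/2$ for $k\ge j_1$. By (A.7),

$$|\mathbb I_S-\mathbb I_{S_k}|\le\bar f:=\sum_{C\in\mathcal C_k}\mathbb I_C\,\mathbb I\{-u_k<p_C\le u_k\}.$$

The summands belong to $\mathcal D_k$ and vanish outside $V_k$. Since the weights are nonnegative,

$$|\nu(\mathbb I_S-\mathbb I_{S_k})|\le\mathbb P_n(\hat W\bar f)+\mathbb P_n^*\bar f=\nu\bar f+2(\mathbb P_n^*-P^*)\bar f+2P^*\bar f.$$

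By (A.4) and (A.1), $\sqrt n$ times the right side is at most $\delta_nk^4a_k+2R_nka_k+2\bar w\sqrt n\,\pi_k$. $\square$

### A.3 Proof of Theorem 1

Let $U_i(y)=\mathbb I\{Y_i\le y\}-F_{Y|X}(y,X_i)$. If $D_1,\dots,D_n$ are functions of the covariates in the two samples, then

$$\mathbb E\Big[\sup_y\Big|n^{-1/2}\sum_iD_iU_i(y)\Big|\ \Big|\ \text{covariates}\Big]\le4\,(\mathbb P_nD^2)^{1/2}.\tag{A.8}$$

Indeed, symmetrization bounds the left side by twice the expected supremum of $|n^{-1/2}\sum_i\xi_iD_i\mathbb I\{Y_i\le y\}|$, where the $\xi_i$ are independent random signs. After ordering the $Y_i$, this supremum is bounded by a maximum of partial sums, and Doob's $L_2$ inequality applies.

We have the identity

$$\hat F_Y^*(y)-F_Y^*(y)=(\mathbb P_n^*-P^*)F_{Y|X}(y,\cdot)+\frac1n\sum_i\hat W_iU_i(y)+\nu F_{Y|X}(y,\cdot).\tag{A.9}$$

Apply (A.8) with $D_i=\hat W_i-w(X_i)$, together with Propositions 1 and 2. Uniformly in $y$,

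$$\hat F_Y^*(y)-F_Y^*(y)=(\mathbb P_n^*-P^*)F_{Y|X}(y,\cdot)+\frac1n\sum_iw(X_i)U_i(y)+o_p(n^{-1/2}).\tag{A.10}$$

Under a dependent implementation, each of the two estimators being averaged uses two independent samples, so each satisfies (A.10). Their average satisfies (A.10) with both sums running over all $n$ observations.

The families $F_{Y|X}(y,X^*)$, $w(X)F_{Y|X}(y,X)$, $w(X)\mathbb I\{Y\le y\}$ and $\mathbb I\{Y\le y\}$ are uniformly bounded and pointwise nondecreasing in $y$. Each is therefore covered by $O(\delta^{-2})$ brackets of $L_2$-size $\delta$, and is Donsker (van der Vaart 2000, Theorem 19.5). This gives joint weak convergence, with the covariance read off from (A.10). $\square$

### A.4 Proof of Theorem 2

*Parts (i) and (iii).* As noted after (A.3), the quantities $\mathbb P_n\hat W^2$, $R_n$ and $\delta_n$ are $O_p(1)$ uniformly over $\mathcal M_s$.

The first term in (A.9) is the conditional expectation, given the $X_i^*$, of the error of an empirical CDF of draws from $F_Y^*$. Its supremum is $O_p(n^{-1/2})$ by the Dvoretzky–Kiefer–Wolfowitz inequality. The second term has the same order by (A.8). For the third, use (A.6) with $\eta=0$. Its right side is $O_p(1)$ if $s>s_d$, and $O_p\big((\log n)^5n^{1/2-s/(s+d-\kappa)}\big)$ otherwise. This proves (i).

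For (iii), let $g(x)=\mathbb E\,m(x,\varepsilon)$, so that $\|g\|_s\le\bar L$. The estimation error is

$$(\mathbb P_n^*-P^*)g+\frac1n\sum_i\hat W_i\big(Y_i-g(X_i)\big)+\nu g.$$

The first two terms are $O_p(n^{-1/2})$ by Chebyshev's inequality, applied conditionally for the second. The third is $O_p(n^{-1/2})$ by (A.5).

*Part (ii).* The inequality $\rho(s)<1/2$ follows from the definitions. We give two constructions and apply Lemma 3 to each. Fix a small $\eta>0$, and let $r$ be the largest power of $1/2$ with $r^d\le n^{-1-\eta}$. A *cell* is a dyadic cube of side $r$. We split cell $c$ along the first coordinate into halves $A_c$ and $A_c'$, and write $x_c$ for the center of $A_c$. Let $U$ be uniform on $[-2,2]$, and let $\phi=(\phi_c)$ be a vector of signs.

*First construction.* Use all cells. Let $\zeta$ be a nonzero smooth function with values in $[0,1]$, supported in the ball of radius $1/5$. Set

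$$m_\phi(x,U)=U+r^s\sum_c\phi_c\,\zeta\big((x-x_c)/r\big).$$

The Hölder norm is bounded, and the conditional density is at most $1/4$. For $x\in A_c$, let $K_0$ and $H$ be the half-sum and half-difference of the conditional laws under $\phi_c=1$ and $\phi_c=-1$. Elsewhere, let $K_0$ be the law of $U$.

Condition (1) of Lemma 3 then holds with no error, and condition (2) holds with $D\asymp r^s\asymp n^{-(1+\eta)s/d}$. Since $\eta$ is arbitrary, this proves the bound with exponent $s/d$.

*Second construction, for $1<s<d-1$.* We superpose nearly affine response functions whose perturbations cancel outside the sets $A_c$.

*Step 1: a localized superposition.* Let $\chi$ be smooth, real and even, supported in the ball of radius $1/10$, with $\int\chi^2=1$. Then $\varrho=\chi*\chi$ is the characteristic function of a random vector $Z\in\mathbb R^d$ with a Schwartz density. Let

$$\gamma(z)=\int e^{i\omega z}\gamma_0(\omega)\,d\omega,$$

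where $\gamma_0\ge0$ is smooth, even, nonzero and supported in $\{1\le|\omega|\le2\}$. Then $\gamma$ is a real Schwartz function. Define

$$\Psi(\xi,z)=\mathbb E\big[Z_1^2\,\gamma(z-Z\cdot\xi)\big]=-\int e^{i\omega z}\gamma_0(\omega)\,(\partial_1^2\varrho)(-\omega\xi)\,d\omega.$$

The second expression shows that

$$\Psi(\xi,z)=0\qquad\text{for }|\xi|>1/5.\tag{A.11}$$

The continuous function $\xi\mapsto\int_{-1}^1\Psi(\xi,z)\,dz$ is not identically zero, because $\sin\omega>0$ on $[1,2]$ and

$$\int_{-1}^1\Psi(0,z)\,dz=\mathbb EZ_1^2\int\gamma_0(\omega)\frac{2\sin\omega}{\omega}\,d\omega>0.\tag{A.12}$$

*Step 2: the structural model.* Put $\theta=n^{-\eta}$ and $t=\theta r$. Let $h$ be the smallest power of $1/2$ with $h^s\ge t$. Since $s>1$, we have $h/r\to\infty$ when $\eta$ is small.

Partition $J$ into *blocks* $B$ of side $h$. Let $\zeta_B$ be a translate and rescaling of one fixed smooth function, supported inside $B$ and equal to one on the concentric cube of side $h/2$. We use only the cells in these concentric cubes. Their total volume is $2^{-d}$.

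With $\Lambda=\theta^3(r/h)^{(d-1)/2}$, define

$$G_B(Z,u)=\Lambda Z_1^2\sum_{c\subset B}\phi_c\,\gamma\Big(\frac ut+\frac{Z\cdot x_c}{r}\Big),\qquad\tilde G_B=G_B\,\mathbb I\{\|Z\|_1\le1/\theta,\ |u|\le2,\ |G_B|\le1\},$$

where $\|Z\|_1=\sum_i|Z_i|$. Take $Z$ and $U$ independent. Given $(Z,U)$, draw independent signs $\varepsilon_B$ with

$$\Pr(\varepsilon_B=\pm1\mid Z,U)=\tfrac12\big(1\pm\tilde G_B(Z,U)\big).$$

Let $\varepsilon=(Z,U,(\varepsilon_B)_B)$ and $\bar Z=Z\,\mathbb I\{\|Z\|_1\le1/\theta\}$, and set

$$m(x,\varepsilon)=\theta\bar Z\cdot x+U+t\sum_B\varepsilon_B\,\zeta_B(x).$$

The $\zeta_B$ have disjoint supports and $t\le h^s$. Hence $\|m(\cdot,\varepsilon)\|_s$ is bounded by a constant depending only on $d$ and $s$.

For $x\in B$, the conditional density of $Y$ is

$$\frac18\sum_\pm\Pr\big(|y-\theta\bar Z\cdot x\mp t\zeta_B(x)|\le2\big)+\frac18\sum_\pm\pm\,\mathbb E\,\tilde G_B\big(Z,\,y-\theta Z\cdot x\mp t\zeta_B(x)\big).\tag{A.13}$$

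It is at most $1/2$. The first sum does not depend on $\phi$, and we take it as the density of $K_0$. If $\tilde G_B$ is replaced by $G_B$, the second sum becomes

$$\frac\Lambda8\sum_{c\subset B}\phi_c\Big[\Psi\Big(\frac{x-x_c}r,\frac yt-\zeta_B(x)\Big)-\Psi\Big(\frac{x-x_c}r,\frac yt+\zeta_B(x)\Big)\Big].$$

By (A.11), term $c$ vanishes unless $x\in A_c$, and there $\zeta_B(x)=1$. For $x\in A_c$, we take the coefficient of $\phi_c$ as the density of $H(\cdot\mid x)$.

*Step 3: the truncation is negligible.* Replacing $\tilde G_B$ by $G_B$ changes (A.13) in $L_1(dy)$ by at most

$$E_B=\mathbb E_Z\int|G_B-\tilde G_B|\,du,$$

uniformly over $x\in B$. We bound the mean of $E_B$ when the $\phi_c$ are independent uniform signs.

The cells of $B$ lie on at most $(h/r)^{d-1}$ lines parallel to the first axis. Along each line, the arguments of $\gamma$ form an arithmetic progression with step $Z_1$. For $0<|Z_1|\le1/\theta$, the squared coefficients of the $\phi_c$ in $G_B(Z,u)$ therefore sum to at most a constant times

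$$\Lambda^2Z_1^4\,(h/r)^{d-1}\big(1+1/|Z_1|\big)\le2\theta^2.$$

Hoeffding's inequality gives $\Pr_\phi(|G_B(Z,u)|>1)\le2e^{-c_4/\theta^2}$ for a constant $c_4>0$.

If $\|Z\|_1\le1/\theta$ and $|u|>2$, every argument of $\gamma$ in $G_B$ exceeds $1/t$ in absolute value. Bound $|G_B|$ by the sum of the absolute values of its terms, and treat the three truncations separately. This gives

$$\mathbb E_\phi\sum_BE_B\lesssim r^{-d}\Big(\mathbb E\big[Z_1^2\,\mathbb I\{\|Z\|_1>1/\theta\}\big]+\int_{|z|>1/t}|\gamma(z)|\,dz+e^{-c_4/\theta^2}\Big).$$

The right side decays faster than every power of $n$. Markov's inequality yields condition (1) of Lemma 3.

*Step 4: the separation.* For $x\in A_c$,

$$H\big((-\infty,0]\mid x\big)=-\frac{\Lambda t}8\int_{-1}^1\Psi\Big(\frac{x-x_c}r,z\Big)dz.$$

By (A.11) and (A.12), condition (2) holds with $D\asymp\Lambda t$. Since $h\le2r^{1/s}$,

$$D\gtrsim\theta^4\,r^{\frac{d+1}2-\frac{d-1}{2s}}\asymp n^{-4\eta-(1+\eta)\left(\frac12-\frac{d-1-s}{2sd}\right)}.$$

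In particular, $n^2D\to\infty$ for small $\eta$. Applying Lemma 3 with $\eta$ sufficiently small completes the proof. $\square$

**Lemma 3.** *Fix $\eta>0$. For each $n$, let $A_1,A_1',\dots,A_k,A_k'$ be disjoint subsets of $J$ of common volume $\pi\le n^{-1-\eta}$, with $k\pi$ bounded away from zero. For $\phi\in\{-1,1\}^k$, let $K_\phi(\cdot\mid x)$ be the conditional law of $Y$ in a model (1.1) with $\|m(\cdot,e)\|_s\le\bar L$ and conditional density at most one. Let $K_0$ and $H$ be signed kernels that do not depend on $\phi$, and put*

$$K_\phi'(\cdot\mid x)=K_0(\cdot\mid x)+\sum_c\phi_c\,\mathbb I_{A_c}(x)\,H(\cdot\mid x).$$

*Suppose that*

1. *$\sup_x\|K_\phi(\cdot\mid x)-K_\phi'(\cdot\mid x)\|_{TV}\le n^{-2}$ for a fraction of the $\phi$ tending to one;*
2. *$H_0(x)=H((-\infty,0]\mid x)$ satisfies $\int_{A_c}|H_0|=\pi D$ for every $c$, where $n^2D\to\infty$.*

*Then, for some $c_0>0$, and even if $P^*$ is known,*

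$$\liminf_n\ \inf_{\hat\theta}\ \sup_{\mathcal M_s}\ \Pr\big(|\hat\theta-F_Y^*(0)|\ge c_0D\big)\ge1/2.$$

*Proof.* We construct two priors on $\mathcal M_s$ that separate $F_Y^*(0)$ but induce nearly the same law of the data.

*The priors.* Fix an integer $M>1/\eta$, and put $p_l=1/2+l/M$ for $l=0,\dots,M$. Let $l$ be random, with probabilities proportional to $\binom Ml/p_l$. Differences of order $M$ annihilate polynomials of lower degree, so

$$\mathbb E\big[(-1)^l\,p_l^N(2-p_l)^{N'}\big]=0\qquad\text{for }N\ge1,\ N'\ge0,\ N+N'\le M.\tag{A.14}$$

In contrast, $\bar\omega=\mathbb E(-1)^l$ is a positive multiple of

$$\sum_l(-1)^l\binom Ml\frac1{p_l}=\int_0^1u^{-1/2}\big(1-u^{1/M}\big)^M\,du>0.$$

Draw independent copies $l_c$ of $l$ and, independently, uniform signs $\tau_c$. The two priors, labelled $\pm$, set $\phi_c=\pm\tau_c(-1)^{l_c}$. Under both, $\phi$ is uniformly distributed.

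Let $f_X=p_{l_c}$ on $A_c$ and $f_X=2-p_{l_c}$ on $A_c'$. Let $f_X^*=1+\frac12\tau_c\operatorname{sign}H_0$ on $A_c$. On $A_c'$, let $f_X^*$ be the constant that gives $A_c\cup A_c'$ mass $2\pi$. Set both densities equal to one elsewhere. All resulting models belong to $\mathcal M_s$.

We reveal $\tau$, and hence $P^*$, to the estimator. Given $\tau$, the sample of $X^*$ is independent of the other data and has the same law under both priors. It can therefore be ignored.

*Separation.* Call $\phi$ good if it satisfies the inequality in (1). For good $\phi$,

$$F_Y^*(0)=\Theta(\tau)+\sum_c\phi_c\int_{A_c}H_0+\frac{\pi D}2\sum_c\tau_c\phi_c+O(n^{-2}),$$

where $\Theta(\tau)=\int K_0((-\infty,0]\mid x)f_X^*(x)\,dx$ is known. The first sum is $O_p(\pi D\sqrt k)$. Since $k\to\infty$, the law of large numbers gives

$$F_Y^*(0)=\Theta(\tau)\pm\tfrac12k\pi D\,\big(\bar\omega+o_p(1)\big)\tag{A.15}$$

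under the respective priors.

*Indistinguishability.* For large $n$, more than half of the $\phi$ are good, so each value of each $\phi_c$ occurs in a good $\phi$. It follows that $\|K_\phi'(\cdot\mid x)\|_{TV}\le1+n^{-2}$ for all $\phi$ and $x$.

Replace $K_\phi$ by $K_\phi'$ in the joint law of the $n$ pairs $(Y_i,X_i)$. In total variation norm, the change is at most $(1+n^{-2})^n-1$ for good $\phi$ and at most 4 otherwise. Each prior mixture thus changes by $o(1)$.

Fix $\tau$ and the locations $X_1,\dots,X_n$. After the replacement, the prior average factorizes over the pairs $A_c\cup A_c'$. Suppose that $A_c$ contains $N$ observations and $A_c'$ contains $N'$. Since $\phi_c^2=1$, the corresponding factor is the average of

$$p_{l_c}^N(2-p_{l_c})^{N'}\big(\mu_0+\phi_c\,\mu_1\big).$$

Here $\mu_0$ and $\mu_1$ are signed measures for the outcomes that do not depend on $l_c$ or on the prior, and $\mu_1=0$ if $N=0$. By (A.14), this average is the same under both priors whenever $N+N'\le M$.

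Each pair has $P$-measure $2\pi$ in every model. The probability that some pair contains more than $M$ observations is therefore at most

$$k(2n\pi)^{M+1}\le n\,(2n^{-\eta})^M\to0.$$

Hence the total variation distance between the two laws of $(\tau,\text{data})$ tends to zero.

The two error probabilities of the test based on the sign of $\hat\theta-\Theta(\tau)$ must then sum to at least $1-o(1)$. Together with (A.15), this proves the claim with $c_0=\frac14\bar\omega\inf_nk\pi$. $\square$

### A.5 Proof of Theorem 3

Let $b_i\in\{0,1\}$ be the retention indicators of one sample, and let $N=\sum_ib_i$. Given the indicators, the retained data are i.i.d., and $N/n\to1/2$ almost surely. The expansion (A.10) therefore also holds for the recomputed estimator.

Let $\varphi_i(y)$ be any of the centered summands in (A.10) or in $\hat F_Y-F_Y$. By the Donsker property, $n^{-1/2}\sum_ib_i\varphi_i(y)=O_p(1)$ uniformly in $y$. Hence, uniformly in $y$,

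$$\sqrt n\Big(\frac1N\sum_ib_i\varphi_i(y)-\frac1n\sum_i\varphi_i(y)\Big)=\frac1{\sqrt n}\sum_i(2b_i-1)\,\varphi_i(y)+o_p(1).$$

The same holds for a separate sample of $X^*$, with $n^*$ in place of $n$. By Markov's inequality, these remainders are also negligible conditionally on the data, in probability.

The $2b_i-1$ are independent random signs. For a Donsker class, the process with such multipliers converges conditionally, in probability, to the limit of the original empirical process (van der Vaart and Wellner 1996, Theorem 2.9.6). We apply this to each independent sample, or to the sample of triples, and obtain the first claim. The remaining claims follow from the functional delta method and its bootstrap version (van der Vaart and Wellner 1996, Theorems 3.9.4 and 3.9.11). $\square$
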